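\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\GL}{\mathrm{GL}}
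\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title[Rigidity of the Routh--Stieltjes test]{Rigidity of the Routh--Stieltjes stability test for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A monic matrix polynomial is Hurwitz stable when its Routh parameters, the coefficients of its Stieltjes continued fraction, are Hermitian and positive definite. We prove a converse. Let $\cC$ be any nonempty set of invertible complex $p\times p$ matrices. The polynomials of all degrees with parameters in $\cC$ are all stable if and only if a single similarity makes the matrices of $\cC$ block triangular with Hermitian positive definite diagonal blocks. A similar result, with two sets for the odd and the even positions, describes when the even parts of all the polynomials of even degree have only negative zeros. We also consider independent parameters with a common compactly supported law whose support contains a matrix with positive eigenvalues. Unless the support has the structure above, a positive fraction of the zeros is unstable, except with a probability exponentially small in the degree.
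\end{abstract}

\maketitle

\section{Introduction}\label{S1}

We first fix some notation. The letters $p,m,n$ stand for positive integers, $0_p$ and $I_p$ for the zero and identity matrices of size $p$, and $\GL_p$ for the group of invertible matrices in $\C^{p\times p}$. A square matrix $A$ has conjugate transpose $A^*$ and spectrum $\sigma(A)$, and $A\succ0$ means that $A$ is Hermitian and positive definite. The open right half-plane is denoted by $\Pi$.

A rational matrix function $R(z)$ is \emph{self-adjoint} if $R(z)=R(\bar z)^*$. It is a \emph{Herglotz--Nevanlinna function} if, in the open upper half-plane, it has no poles and its imaginary part is nonnegative definite. The \emph{zeros} of a $p\times p$ matrix polynomial $F(z)$ are the roots of $\det F(z)$, counted with multiplicity, and $F$ is \emph{Hurwitz stable} if they all lie in $-\Pi$. We write
\[
F(z)=F_e(z^2)+zF_o(z^2),\qquad R_F(z)=-F_o(z)F_e(z)^{-1}.
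\]

Given $c_1,\dots,c_n\in\GL_p$, define matrix polynomials by
\begin{equation}\label{rec}
P_{n+1}=0_p,\qquad P_n=I_p,\qquad P_{k-1}=zc_kP_k+P_{k+1}\quad(k=n,\dots,1).
\end{equation}
Then
\begin{equation}\label{defF}
F(z)=\bigl(P_0(z)+P_1(z)\bigr)(c_1\cdots c_n)^{-1}
\end{equation}
is monic of degree $n$, and we call $c_1,\dots,c_n$ its \emph{Routh parameters}. A generic monic polynomial has a unique representation of this kind, which is found by applying Euclid's algorithm to $F_e(z^2)$ and $zF_o(z^2)$. The parameters are the coefficients of the Stieltjes continued fraction of $-R_F$. Indeed, if $\widetilde F$ has the parameters $c_2,\dots,c_n$, then
\begin{equation}\label{cf}
R_F(z)=\begin{cases}-c_1+R_{\widetilde F}(z),& n\text{ odd},\\[2pt]
-\bigl(zc_1-R_{\widetilde F}(z)^{-1}\bigr)^{-1},& n\text{ even},\end{cases}
\end{equation}
with $R_{\widetilde F}=0_p$ for $n=1$. In the real scalar case the parameters decide stability.

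\begin{theorem*}[Routh--Stieltjes test {\cite[Chapter XV, Theorem 16]{Gan}}]
A real monic scalar polynomial is Hurwitz stable if and only if its Routh parameters exist and are positive.
\end{theorem*}

Matrix polynomials with all $c_k\succ0$ were introduced by Choque-Rivero \cite{Ch1}. Zhan and Dyachenko \cite{ZD} proved that they are stable; see also \cite{Ch2}. Zhan \cite{Zhan} characterized stability by the Herglotz--Nevanlinna property of $R_F$, and Ni, Hu and Zhan \cite{NHZ} treated nonmonic polynomials. All these criteria assume self-adjointness: of $R_F$, of its Markov parameters or of the $c_k$. The criteria of \cite{AB,LT} apply to general polynomials, but they require an auxiliary matrix polynomial equation to be solved first.

Zhan and Dyachenko showed that positivity of the eigenvalues of the $c_k$ does not imply stability. They asked which further conditions make the test valid \cite[Section 2, (Q2) and (Q3)]{ZD}, and gave self-adjointness as one such condition. Other candidates come to mind, such as total positivity, or membership in a linear space of matrices with real spectra. Our main result says that, among conditions imposed on each parameter separately and independently of its position and of the degree, self-adjointness is essentially the only one. Below, a family of block triangular matrices is always understood to have one common partition.

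\begin{theorem}\label{T1}
For a nonempty set $\cC\subseteq\GL_p$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every polynomial \eqref{defF}, of any degree, with Routh parameters in $\cC$ is Hurwitz stable.
\item[(b)] For some $S\in\GL_p$, the matrices $S^{-1}cS$, $c\in\cC$, are block upper triangular with Hermitian positive definite diagonal blocks.
\item[(c)] For some $S\in\GL_p$, the functions $S^{-1}R_FS$, where $F$ ranges over the polynomials in \textup{(a)}, are block upper triangular, and their diagonal blocks are self-adjoint Herglotz--Nevanlinna functions.
\end{enumerate}
\end{theorem}

The set $\cC$ need not be convex or invariant under scaling; it may consist of two matrices. No inner product occurs in (a), so the proof has to construct one from the location of zeros alone. If $\cC$ is \emph{irreducible}, that is, has no common invariant subspace other than $0$ and $\C^p$, then (b) is a linear matrix inequality: there is $H\succ0$ with $Hc\succ0$ for all $c\in\cC$. The theorem concerns whole classes of polynomials. A single stable polynomial need not have any symmetry, and in (a) the degree cannot be bounded in terms of $p$ (Example \ref{Ex1}).

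\begin{corollary}\label{C1}
Let $\cV$ be a real linear subspace of $\C^{p\times p}$ that contains a matrix with spectrum in $\Pi$. The test
\[
F\text{ is Hurwitz stable}\iff\sigma(c_k)\subseteq\Pi\text{ for }k=1,\dots,n
\]
is correct for all $n$ and all invertible $c_1,\dots,c_n\in\cV$ if and only if one similarity makes all matrices of $\cV$ block upper triangular with Hermitian diagonal blocks.
\end{corollary}

The Hermite--Biehler theorem implies that the even part of a stable real polynomial has only negative zeros, and this remains true for matrix polynomials with self-adjoint $R_F$ \cite[Section 3]{Zhan}. This property is just as rigid as stability, even if the odd and the even positions obey different conditions.

\begin{theorem}\label{T2}
Let $\cC,\cD\subseteq\GL_p$ be nonempty. Let $F$ range over the polynomials \eqref{defF} of all even degrees with $c_1,c_3,\ldots\in\cC$ and $c_2,c_4,\ldots\in\cD$. The following are equivalent.
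\begin{enumerate}
\item[(a)] Every $F_e$ has only negative real zeros.
\item[(b)] For some $B\in\C^{p\times p}$, no $F_e(z^2)+zBF_o(z^2)$ has a zero in $\Pi$.
\item[(c)] For some $B\in\C^{p\times p}$, every $F_e(z^2)+zBF_o(z^2)$ is Hurwitz stable.
\item[(d)] For some $S_1,S_2\in\GL_p$, the matrices $S_1^{-1}cS_2$, $c\in\cC$, and $S_2^{-1}dS_1$, $d\in\cD$, are block upper triangular with Hermitian positive definite diagonal blocks.
\end{enumerate}
\end{theorem}

When condition (b) of Theorem \ref{T1} fails, that theorem provides one unstable polynomial. The next one shows that instability is then the rule.

\begin{theorem}\label{T3}
Let $c_1,c_2,\dots$ be independent random matrices with a common law whose support $\cC$ is a compact subset of $\GL_p$. Suppose that at least one matrix in $\cC$ has only positive eigenvalues. Let $F_n$ have the Routh parameters $c_1,\dots,c_n$. If $\cC$ does not satisfy condition \textup{(b)} of Theorem \ref{T1}, then there is $\delta>0$ such that, for all large $n$,
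\[
\Prob\bigl(F_n\text{ has at least }\delta n\text{ zeros with }\re z\ge\delta\bigr)\ge1-e^{-\delta n}.
\]
\end{theorem}

The closest earlier results of a converse type known to us are the converse passivity theorems \cite{CH,KS} and the theory of parametric resonance of Krein, Gelfand and Lidskii \cite{YS}. In both, a Hermitian form is part of the data. On the other side, Lax \cite{Lax} observed that a real linear space of matrices with real spectra need not be symmetrizable, so linear combinations of the parameters do not see the whole obstruction.

Our proof starts by passing from long repetitive sequences of parameters to products of matrix exponentials. The absence of zeros in $\Pi$ forces a minor of these products to be almost periodic up to an exponential factor. This allows us to replace a semigroup by a Lie group, by an argument similar to one of Alon, Cohen and Vinzant \cite{ACV}. Limits of conjugates under the group, a device from geometric control theory \cite{JK}, then produce a large linear space of matrices with real spectra. Finally, a Cartan involution supplies the inner product.

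The paper is arranged as follows. Section \ref{S2} carries out the argument just described, and Section \ref{S3} contains the estimates for random parameters. In Section \ref{S4} we deduce the statements above and give examples.

\section{Proof of a symmetrization theorem for transfer matrices}\label{S2}

Fix nonempty sets $\cC,\cD\subseteq\GL_p$. For $x\in\C^{p\times p}$ put
\[
x^+=\begin{bmatrix}0_p&x\\0_p&0_p\end{bmatrix},\qquad
x^-=\begin{bmatrix}0_p&0_p\\x&0_p\end{bmatrix},\qquad
J=\begin{bmatrix}I_p&0_p\\0_p&-I_p\end{bmatrix}.
\]
A \emph{cell} is a pair $(c,d)\in\cC\times\cD$, and a \emph{word} is a finite sequence of cells. Put
\[
M_{c,d}=c^++d^-,\qquad
T_{c,d}(z)=e^{zc^+}e^{zd^-}=\begin{bmatrix}I_p+z^2cd&zc\\zd&I_p\end{bmatrix}.
\]
The \emph{transfer matrix} $T_w$ of a word $w$ is the product, from left to right, of the matrices $T_{c,d}$ of its cells. For $w=((c_1,c_2),\dots,(c_{2m-1},c_{2m}))$, the recurrence \eqref{rec} reads
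\begin{equation}\label{transfer}
\begin{bmatrix}P_0(z)\\P_1(z)\end{bmatrix}=T_w(z)\begin{bmatrix}I_p\\0_p\end{bmatrix}.
\end{equation}

We write $\wh X$ for the $p$th exterior power, or compound matrix, of $X$. The map $X\mapsto\wh X$ is multiplicative and takes projections of rank $p$ to projections of rank one. Let $r$ and $r'$ be the exterior products of the first $p$ and of the last $p$ standard basis vectors of $\C^{2p}$. If a $2p\times2p$ matrix $M$ has $p$ eigenvalues in $\Pi$ and $p$ in $-\Pi$, then $Q_M$ denotes its Riesz projection for the former. This applies to $M_{c,d}$ when $\sigma(cd)\subseteq(0,\infty)$, as the eigenvalues are then $\pm\sqrt\lambda$, $\lambda\in\sigma(cd)$.

Let $\cZ$ be the class of holomorphic functions on $\Pi$ that vanish either nowhere or identically. By Hurwitz's theorem, $\cZ$ is closed under locally uniform limits.

\begin{lemma}\label{Lcell}
Let $T=T_{c,d}$, and let $\Sigma$ be the set of $z$ such that $z^2\lambda\in[-4,0]$ for some $\lambda\in\sigma(cd)$. For $z\in\Pi\setminus\Sigma$, the matrix $T(z)$ has $p$ eigenvalues outside the unit circle and $p$ inside. Let $\mu(z)$ be the product of the former and $Q(z)$ their Riesz projection.
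\begin{enumerate}
\item[(i)] As $N\to\infty$, $\mu^{-N}\wh T^N\to\wh Q$ locally uniformly on $\Pi\setminus\Sigma$. Moreover, $\wh Q(z)\to rr^*$ as $z\to+\infty$.
\item[(ii)] If $\sigma(cd)\subseteq(0,\infty)$, then $\Sigma\cap\Pi=\emptyset$, and $Q(z/N)\to Q_{M_{c,d}}$ locally uniformly on $\Pi$.
\item[(iii)] Let $A$ be a holomorphic matrix function on $\Pi$ with $\tr(A(z)\wh Q(z))\to1$ as $z\to+\infty$. If no function $\tr(A\wh T^N)$, $N\ge1$, has a zero in $\Pi$, then $\sigma(cd)\subseteq(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\det(T(z)-tI_{2p})=\det((1-t)^2I_p-tz^2cd)$. The eigenvalues therefore form pairs $t,t^{-1}$ with $t+t^{-1}=2+z^2\lambda$, and $|t|=1$ exactly when $z^2\lambda\in[-4,0]$. Off $\Sigma$, the number $\mu$ is a simple eigenvalue of $\wh T$, larger in modulus than all the others, and its Riesz projection is $\wh Q$. Together with $z^{-2}T(z)\to\diag(cd,0_p)$, this gives (i).

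For (ii), use $z^{-1}(T(z)-I_{2p})=M_{c,d}+O(z)$. The eigenvalues of $T(z/N)$ are $1+(z/N)(\pm\sqrt\lambda+o(1))$. For large $N$ and $z$ in a compact subset of $\Pi$, those outside the unit circle are the ones with the plus sign.

For (iii) we use an argument familiar from block Toeplitz matrices \cite{Wid}. Let $G$ be the Green function of $\C\setminus[-4,0]$ with pole at infinity, extended by zero. It is continuous and subharmonic, and $\log|\mu(z)|=\sum_\lambda G(z^2\lambda)$, the eigenvalues $\lambda$ of $cd$ being repeated according to multiplicity. Since $\Sigma$ is a finite union of segments through $0$, the set $\Pi\setminus\Sigma$ is connected. Hence $\tr(A\wh Q)\ne0$ on a dense subset of $\Pi$, and on this subset
\[
N^{-1}\log|\tr(A\wh T^N)|\to\log|\mu|.
\]
The functions on the left are harmonic and locally uniformly bounded above. By Harnack's principle, $\sum_\lambda G(z^2\lambda)$ is harmonic in $\Pi$. So is each of its subharmonic terms, and the minimum principle shows that each term is positive in $\Pi$. Thus $z^2\lambda\ne-1$ for $z\in\Pi$. Since $\lambda\neq0$, this means $\lambda>0$.
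\end{proof}

\begin{definition}\label{Dadm}
A \emph{base cell} is a cell $o=(c_0,d_0)$ with $\sigma(c_0d_0)\subseteq(0,\infty)$. We write $T_0,Q_0,\mu_0,M_0$ for the objects attached to it. For a word $u$ put
\begin{equation}\label{phi}
\varphi_u=\tr(\wh Q_0\wh T_u)=\det(I_{2p}-Q_0+Q_0T_uQ_0).
\end{equation}
This is a holomorphic function on $\Pi$. The pair $(\cC,\cD)$ is \emph{admissible} if it has a base cell for which no $\varphi_u$ has a zero in $\Pi$. It is \emph{irreducible} if the only subspaces $U_1,U_2$ of $\C^p$ with $cU_2\subseteq U_1$ and $dU_1\subseteq U_2$ for all cells are $U_1=U_2=0$ and $U_1=U_2=\C^p$.
\end{definition}

By Lemma \ref{Lcell}, $\varphi_u(1/N)\to1$, so $\varphi_u\not\equiv0$. The same lemma gives, locally uniformly on $\Pi$,
\begin{equation}\label{pad}
\mu_0^{-2N}\,\wh T_{o^Nuo^N}\longrightarrow\wh Q_0\wh T_u\wh Q_0=\varphi_u\wh Q_0 .
\end{equation}

\begin{proposition}\label{Padm}
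Condition \textup{(b)} of Theorem \ref{T2} implies that $(\cC,\cD)$ is admissible.
\end{proposition}

\begin{proof}
Let $\ell$ be the $p$th compound of $[I_p\ \ B]$, so that $\ell r=1$. By \eqref{defF} and \eqref{transfer}, the hypothesis says that $\det(P_0+BP_1)=\ell\wh T_wr$ has no zero in $\Pi$ for any word $w$. Lemma \ref{Lcell}(iii) with $A=r\ell$ shows that every cell is a base cell. Fix one. By \eqref{pad}, the function $\varphi_u\cdot\ell\wh Q_0r$ belongs to $\cZ$. Neither factor vanishes identically, since $\ell\wh Q_0r\to1$ at $+\infty$. Hence $\varphi_u$ has no zero in $\Pi$.
\end{proof}

\begin{theorem}[Symmetrization theorem]\label{Tsym}
If $(\cC,\cD)$ is irreducible and admissible, then there are $S_1,S_2\in\GL_p$ such that $S_1^{-1}cS_2\succ0$ and $S_2^{-1}dS_1\succ0$ for all $c\in\cC$ and $d\in\cD$.
\end{theorem}

The proof uses two analytic and two algebraic lemmas. The first belongs to the classical theory of zeros of exponential polynomials \cite{Lan}; we include a short proof.

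\begin{lemma}\label{Lexp}
Let $\psi(z)=1+\sum_jq_j(z)e^{-\lambda_jz}$ be a finite sum with distinct $\lambda_j\in\Pi$ and nonzero polynomials $q_j$. If $\psi$ has no zero in $\Pi$, then all $\lambda_j$ are real and all $q_j$ are constant.
\end{lemma}

\begin{proof}
Take the branch of $\log\psi$ on $\Pi$ that tends to $0$ at $+\infty$. The functions $R^{-1}\log\psi(Rz)$, $R\ge1$, have real parts locally uniformly bounded above, and they tend to $0$ on $(0,\infty)$ as $R\to\infty$. By the theorems of Montel and Vitali they tend to $0$ on $\Pi$. If some $\lambda_j$ were not real, there would be a point $z\in\Pi$ at which the numbers $\re(\lambda_lz)$ are distinct and one of them is negative. Then $|\psi(Rz)|$ would grow exponentially, a contradiction.

Now suppose that $\kappa=\max_j(\deg q_j)/\lambda_j$ is positive. Along a suitable sequence $y\to+\infty$, the functions $\zeta\mapsto\psi(\ii y+\kappa\log y+\zeta)$ converge locally uniformly on $\C$ to $1+\sum b_je^{-\lambda_j\zeta}$. Here the sum is over the indices at which the maximum is attained, and all $b_j\ne0$. By Hurwitz's theorem the limit has no zero in $\C$. It is of exponential type, so it equals $e^{a\zeta+b}$. This contradicts the linear independence of distinct exponentials.
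\end{proof}

Let $\g$ be the \emph{real} Lie algebra generated by the matrices $\ii M_{c,d}$. Given a base cell, define a homogeneous polynomial of degree $p$ on $\C^{2p\times2p}$ by
\[
\Phi(X)=\tr(\wh Q_{M_0}\wh X),\qquad\text{so that }\Phi(I_{2p})=1.
\]

\begin{lemma}\label{Lgroup}
Let $(\cC,\cD)$ be admissible. There is a closed subgroup $\mathcal G$ of $\GL_{2p}$ containing $\exp\g$ such that, for all $g_0,g_1,g_2\in\mathcal G$ and $t_1,t_2\ge0$, the function
\[
z\mapsto\Phi\bigl(g_0e^{zt_1M_0}g_1e^{zt_2M_0}g_2\bigr)
\]
belongs to $\cZ$.
\end{lemma}

\begin{proof}
Let $\cN$ be the intersection of the convex hull of the matrices $M_{c,d}$ with a small ball around $M_0$. We take the ball so small that $Q_M$ is defined and $\tr(\wh Q_M\wh Q_{M'})\ne0$ for all $M,M'\in\cN$. Let $\mathcal G$ be the closure of the group generated by the $e^{\ii\theta M}$ with $\theta\in\R$ and $M\in\cN$. The real span of $\cN$ contains every $M_{c,d}$, so the Lie algebra of $\mathcal G$ contains $\g$.

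Fix $M_1,\dots,M_k\in\cN$ and put $\Psi(\zeta)=\Phi(e^{\zeta_1M_1}\cdots e^{\zeta_kM_k})$ for $\zeta\in\C^k$. Since $\cZ$ is closed and $M_0\in\cN$, it suffices to prove that
\begin{equation}\label{shift}
z\mapsto\Psi(zt+\ii\theta)\text{ belongs to }\cZ\text{ for all }t\in[0,\infty)^k,\ \theta\in\R^k.
\end{equation}

We begin with $\theta=0$. Suppose for a moment that each $M_j$ is instead the matrix $M_{c,d}$ of a cell. Let $u_N$ be the word in which these cells follow one another, the $j$th being repeated $\lfloor Nt_j\rfloor$ times. Then $T_{u_N}(z/N)\to e^{zt_1M_1}\cdots e^{zt_kM_k}$, and Lemma \ref{Lcell}(ii) gives $\varphi_{u_N}(z/N)\to\Psi(zt)$ locally uniformly on $\Pi$. Thus $\Psi(zt)\in\cZ$. The Lie product formula extends this to convex combinations of the $M_{c,d}$, and so to our $M_j\in\cN$. As $\Psi(0)=1$, the entire function $\Psi(zt)$ has no zero in $\Pi$.

Let $\tau_j$ be the sum of the eigenvalues of $M_j$ in $\Pi$. Every other sum of $p$ eigenvalues has a smaller real part. The spectral decompositions of the exterior powers of $e^{\zeta_jM_j}$ therefore give
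\[
\Psi(\zeta)=a\,e^{\tau\cdot\zeta}\,\Psi_1(\zeta),\qquad
\Psi_1(\zeta)=1+\sum_{\alpha\in A}q_\alpha(\zeta)e^{-\alpha\cdot\zeta},
\]
where $A$ is a finite set of nonzero vectors in $(\Pi\cup\{0\})^k$, the $q_\alpha$ are nonzero polynomials, and $a=\tr(\wh Q_{M_0}\wh Q_{M_1}\cdots\wh Q_{M_k})$. These projections have rank one, so $a\ne0$ by the choice of $\cN$.

For a dense set of $t\in(0,\infty)^k$, the numbers $\alpha\cdot t$ are distinct and each $q_\alpha(zt)$ has degree $\deg q_\alpha$ in $z$. Lemma \ref{Lexp}, applied to $\Psi_1(zt)$ for all these $t$, shows that $A\subseteq\R^k$ and that the $q_\alpha$ are constants.

Now take $t\in(0,\infty)^k$ orthogonal to no nonzero element of the additive group generated by $A$. Such $t$ are dense, because this group is countable. Given $\theta\in\R^k$, Kronecker's theorem provides real numbers $y_N$ with $e^{-\ii y_N\alpha\cdot t}\to e^{-\ii\alpha\cdot\theta}$ for all $\alpha\in A$. Then $\Psi_1((z+\ii y_N)t)\to\Psi_1(zt+\ii\theta)$ locally uniformly. This proves \eqref{shift} for these $t$, and a further limit gives it for all $t\in[0,\infty)^k$.
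\end{proof}

The next lemma is a standard form of Mostow's theorem on self-adjoint groups \cite{Mos}.

\begin{lemma}\label{LMostow}
Let $\mathfrak s$ be a real semisimple Lie algebra of complex $N\times N$ matrices, and let $\Gamma\subseteq\GL_N$ be a finite group normalizing $\mathfrak s$. There is an inner product on $\C^N$ for which $\Gamma$ is unitary and $\mathfrak s$ is closed under the adjoint $X\mapsto X^\dagger$.
\end{lemma}

\begin{proof}
The group $\Gamma$ acts by isometries on the Riemannian symmetric space of Cartan involutions of $\mathfrak s$. By Cartan's fixed point theorem \cite[Chapters I and VI]{Hel}, its action on $\mathfrak s$ commutes with some Cartan involution $\vartheta$. Weyl's unitary trick, applied to the compact form defined by $\vartheta$, gives an inner product with $X^\dagger=-\vartheta X$ for $X\in\mathfrak s$. Its translates by $\Gamma$ have the same property, and we take their average.
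\end{proof}

\begin{lemma}\label{Lsplit}
Let $(\cC,\cD)$ be irreducible and have at least two cells. Then $\g$ is semisimple, and it contains $\ii c^+$ and $\ii d^-$ for all $c\in\cC$ and $d\in\cD$.
\end{lemma}

\begin{proof}
Consider the real vector spaces
\begin{equation}\label{V}
V_+=\{x:\ii x^+\in\g\},\qquad V_-=\{y:\ii y^-\in\g\}.
\end{equation}
They contain the differences of elements of $\cC$ and of $\cD$, respectively. Hence $\g$ contains a matrix $Y\ne0$ of the form $\ii x^+$ or $\ii y^-$. It satisfies $JY=-YJ=\pm Y$.

Since $JM_{c,d}J=-M_{c,d}$, the matrix $J$ normalizes $\g$. Irreducibility of the pair means that $\g\cup\{J\}$ is irreducible on $\C^{2p}$. If $U$ were a nontrivial complex subspace invariant under $\g$, we would thus have $U\cap JU=0$ and $U+JU=\C^{2p}$. But $YU\subseteq U\cap JU$, so $Y$ would vanish on $U$ and on $JU$, which is impossible. So $\g$ is irreducible. Its complex span is an irreducible Lie algebra of traceless matrices and is therefore semisimple. A solvable ideal of $\g$ spans a solvable ideal of that algebra, so $\g$ is semisimple as well.

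Apply Lemma \ref{LMostow} with $\Gamma=\{I_{2p},J\}$. The two eigenspaces of $J$ are then orthogonal. Write $\g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ consists of the block diagonal and $\mathfrak p$ of the block off-diagonal elements. The subspace
\[
\mathfrak m=\{\ii x^++\ii y^-:x\in V_+,\ y\in V_-\}\subseteq\mathfrak p
\]
is nonzero, is closed under $\dagger$, and satisfies $[\mathfrak m,\mathfrak k]\subseteq\mathfrak m$. Let $\mathfrak q$ be its orthogonal complement in $\mathfrak p$ for the form $\re\tr(XY^\dagger)$. If $X\in\mathfrak q$ and $Y\in\mathfrak m$, then $K=[X,Y]^\dagger$ lies in $\mathfrak k$, and
\[
\re\tr([X,Y]K)=\re\tr(X[Y,K])=0.
\]
Thus $XY=YX$. For $Y=\ii x^+$ or $Y=\ii y^-$, the products $XY$ and $YX$ are supported in different diagonal blocks, so both vanish. Hence $\mathfrak q$ annihilates the sum $U\neq0$ of the ranges of the elements of $\mathfrak m$. It follows that $U$ is invariant under $\mathfrak p=\mathfrak m\oplus\mathfrak q$, which generates $\g$. Therefore $U=\C^{2p}$ and $\mathfrak q=0$. In particular, $\ii M_{c,d}\in\mathfrak m$.
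\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsym}]
Lemma \ref{Lcell}(iii) with $A=\wh Q_0$ shows that
\begin{equation}\label{pos}
\sigma(cd)\subseteq(0,\infty)\quad\text{for every cell }(c,d).
\end{equation}
If there is only one cell, irreducibility forces $p=1$, and we take $S_1=1$, $S_2=d_0$. Otherwise Lemma \ref{Lsplit} applies, and the spaces \eqref{V} satisfy $\cC\subseteq V_+$ and $\cD\subseteq V_-$.

\emph{Step 1: products in $V_\pm$.} The identity $[\ii x^+,[\ii x^+,\ii y^-]]=2\ii(xyx)^+$ and its counterpart give
\begin{equation}\label{triple}
xyx\in V_+,\qquad yxy\in V_-\qquad(x\in V_+,\ y\in V_-).
\end{equation}
By polarization and induction, $q(c_0d_0)c_0\in V_+$ and $d_0q(c_0d_0)\in V_-$ for every real polynomial $q$. The spectrum of $c_0d_0$ is positive, so its inverse and the inverse of its principal square root are real polynomials in $c_0d_0$. Consequently,
\[
d_0^{-1}\in V_+,\qquad y_0:=d_0(c_0d_0)^{-1/2}\in V_-,\qquad y_0c_0y_0=d_0.
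\]

\emph{Step 2: every matrix in $\mathcal A:=V_+d_0$ has real spectrum.} Let $x\in V_+$. For real $s$ we have
\[
e^{\ii sx^+}M_0e^{-\ii sx^+}=M_0+\ii s[x^+,M_0]+s^2(xd_0x)^+ ,
\]
and there is a similar formula for $y_0^-$. Hence, as $s\to\infty$,
\[
e^{\ii sx^+}e^{zM_0/s^2}e^{-\ii sx^+}\to e^{z(xd_0x)^+},\qquad
e^{\ii sy_0^-}e^{zM_0/s^2}e^{-\ii sy_0^-}\to e^{zd_0^-},
\]
locally uniformly in $z$. Let $X(z)$ be the product of these two limits. Its upper left block is $X_{11}(z)=I_p+z^2(xd_0)^2$. By Lemma \ref{Lgroup}, $\Phi(gX(z)g')\in\cZ$ for all $g,g'\in\mathcal G$. Take $g=e^{\ii sd_0^-}$ and $g'=e^{-\ii sc_0^+}$. As $s\to\infty$,
\[
s^{-2}gX(z)g'\to d_0^-X(z)c_0^+=\diag\bigl(0_p,\,d_0X_{11}(z)c_0\bigr).
\]
Since $JQ_{M_0}J=I_{2p}-Q_{M_0}$, both diagonal blocks of $Q_{M_0}$ equal $\frac12I_p$. The value of $\Phi$ at the last limit is thus $2^{-p}\det(d_0c_0)\det X_{11}(z)$. We conclude that the polynomial $\det(I_p+z^2(xd_0)^2)$ belongs to $\cZ$. It equals $1$ at the origin, so it has no zero in $\Pi$. Therefore $\sigma((xd_0)^2)\subseteq[0,\infty)$, and $\sigma(xd_0)\subseteq\R$.

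\emph{Step 3: the inner product.} Let $W=(d_0^{-1})^++d_0^-$. Then $W^2=I_{2p}$, $JW=-WJ$ and $\ii W\in\g$. Since $\ii W=e^{\ii\pi W/2}$, the matrix $W$ normalizes $\g$. Apply Lemma \ref{LMostow} to the finite group generated by $J$ and $W$. For the resulting inner product, $J^\dagger=J$ and $W^\dagger=W$. We identify $\C^p$ with the first summand of the orthogonal sum $\C^{2p}=\C^p\oplus\C^p$ and give it the induced inner product.

If $x\in V_+$, then $(x^+)^\dagger=y^-$ for some $y\in V_-$. The adjoint of $x^+W=\diag(xd_0,0_p)$ is $Wy^-=\diag(d_0^{-1}y,0_p)$. By \eqref{triple},
\[
(xd_0)^\dagger=(d_0^{-1}yd_0^{-1})d_0\in\mathcal A .
\]
For $a\in\mathcal A$, the skew-adjoint matrix $a-a^\dagger$ thus lies in $\mathcal A$. By Step 2 its spectrum is real, so it is zero. All matrices of $\mathcal A$ are therefore self-adjoint.

This applies to $cd_0$ for $c\in\cC$, and to $d_0^{-1}d=(d_0^{-1}dd_0^{-1})d_0$ for $d\in\cD$. By \eqref{pos}, $cd_0$ is positive definite. So is $d_0^{-1}d$, because its product $(c_0d_0)(d_0^{-1}d)=c_0d$ with a positive definite matrix has positive spectrum. It remains to take an orthonormal basis as the columns of $S_1$ and to put $S_2=d_0S_1$.
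\end{proof}

When $\cD=\cC$, the two changes of basis can be merged into one.

\begin{corollary}\label{Cone}
Let $\cC\subseteq\GL_p$ be irreducible and contain a matrix $c_0$ with $\sigma(c_0)\subseteq\Pi$. Then the pair $(\cC,\cC)$ is irreducible. If it is admissible, then there is $S\in\GL_p$ with $S^{-1}cS\succ0$ for all $c\in\cC$.
\end{corollary}

\begin{proof}
Let $U_1,U_2$ be as in Definition \ref{Dadm}. Invertibility gives $c_0U_1=U_2$ and $c_0^2U_1=U_1$. The matrix $c_0$ is the principal square root of $c_0^2$, hence a polynomial in $c_0^2$. So $U_2=U_1$, and this subspace is invariant under $\cC$.

If the pair is admissible, take $S_1,S_2$ from Theorem \ref{Tsym} and put $K=(S_1S_2^*)^{-1}$. The matrices $Kc$ and $K^*c$ are congruent to $S_1^{-1}cS_2$ and $S_2^{-1}cS_1$, respectively. Thus the Hermitian matrix $H=K+K^*$ satisfies $Hc\succ0$ for all $c\in\cC$. The matrix $c_0^{-1}=(Hc_0)^{-1}H$ is similar to a matrix congruent to $H$, and its spectrum lies in $\Pi$. Hence $H\succ0$, and we take $S=H^{-1/2}$.
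\end{proof}

\section{Random products of transfer matrices}\label{S3}

In this section $\cD=\cC$ is the compact support of a probability law on $\GL_p$. We assume that $\cC$ is irreducible, has at least two elements, and contains a matrix $c_0$ with positive eigenvalues. The base cell is $o=(c_0,c_0)$. A \emph{random word} of length $m$ has $m$ cells, whose $2m$ entries are independent and follow the given law.

We need three standard facts, due to Le Page and Guivarc'h; see \cite[Chapters V and VI]{BL} and, for arbitrary local fields including $\C$, \cite[Chapters 13 and 14]{BQ}. A semigroup of invertible operators on a finite-dimensional complex inner product space is \emph{strongly irreducible} if it preserves no finite union of nonzero proper subspaces. It is \emph{proximal} if one of its elements has a simple eigenvalue larger in modulus than all the others. Both properties pass to the transposed semigroup. We use the projective distance $\dist(x,y)=\|x\wedge y\|/(\|x\|\,\|y\|)$.

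\begin{proposition}\label{Pfacts}
Let $g_1,g_2,\dots$ be independent invertible operators with a common compactly supported law, whose support generates a strongly irreducible proximal semigroup. Put $G_m=g_m\cdots g_1$ and $\gamma=\lim m^{-1}\Ex\log\|G_m\|$. The following hold uniformly in unit vectors $x,y$ and in functionals $\ell$ of norm one.
\begin{enumerate}
\item[(i)] There are $m_0$, $s\in(0,1]$ and $\rho<1$ such that
$\Ex\dist(G_{m_0}x,G_{m_0}y)^s\le\rho\dist(x,y)^s$.
\item[(ii)] There are $C,\beta>0$ such that $\Prob(|\ell G_mx|\le e^{-k}\|G_mx\|)\le Ce^{-\beta k}$ for $1\le k\le m$.
\item[(iii)] For each $\varepsilon>0$, $\Prob(|\log\|G_mx\|-m\gamma|>\varepsilon m)$ decays exponentially in $m$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{LE}
There is a subspace $E$ of $\bigwedge^p\C^{2p}$ that is invariant under all $\wh T_w(z)$ and contains $r$, $r'$ and the range of $\wh Q_0(z)$ for every $z\in\Pi$. It can be chosen so that, for $z\in\Pi$ outside a countable set, the semigroup of the restrictions $\wh T_w(z)|_E$ is strongly irreducible and proximal.
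\end{lemma}

\begin{proof}
Let $\mathcal B$ be the unital complex algebra generated by the derived action of $\g$ on $\bigwedge^p\C^{2p}$. By Corollary \ref{Cone} and Lemma \ref{Lsplit}, $\g$ is semisimple and $\mathcal B$ contains the exterior powers of $e^{zc^+}$ and $e^{zd^-}$. It therefore contains $\wh T_w(z)$ and, by Lemma \ref{Lcell}(i), also $\wh Q_0(z)$ and $rr^*$.

By Weyl's theorem, $\bigwedge^p\C^{2p}$ is a direct sum of irreducible $\mathcal B$-modules. Let $E$ be the summand on which $rr^*$ is nonzero. It contains $r$. It also contains $r'$, which is proportional to the leading coefficient of the image of $r$ under the exterior power of $e^{zd^-}$. The trace of $\wh Q_0(z)|_E$ is an integer, is continuous in $z$, and tends to $1$ at $+\infty$. Hence $E$ contains the range of $\wh Q_0(z)$, and the element $\wh T_0(z)|_E$ shows that the semigroup is proximal.

If the semigroup preserves a finite union of nonzero proper subspaces, it permutes the maximal ones. Then, for some $N$, the operators $\wh T_{c,d}(z)^N|_E$ have a nontrivial common invariant subspace. For fixed $N$, consider on $E$ the operators $(\wh T_{c,d}(z)^N-I)/(Nz)$, which are polynomials in $z$. At $z=0$ they are the derived actions of the $M_{c,d}$. By Burnside's theorem, finitely many products of these operators form a basis of $\operatorname{End}E$ at $z=0$, and hence for all but finitely many $z$. So each $N$ excludes only finitely many points.
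\end{proof}

From now on, all operators and functionals are restricted to $E$. For a random word $w$ of length $m$, put
\[
L(z)=\lim_{m\to\infty}m^{-1}\Ex\log\|\wh T_w(z)\|.
\]
This function is locally bounded. It is subharmonic, since the limit decreases along $m=2^k$. We denote the Laplacian by $\Delta$, and integrals over plane sets are taken with respect to area.

\begin{lemma}\label{Lpot}
Let $\Omega'\Subset\Omega$ be discs and let $K>0$. Let $\cF_K$ consist of the differences $v=v'-v''$ of subharmonic functions on $\Omega$, with $v''$ smooth, such that $v\le K$ on $\Omega$, $\int_\Omega\Delta v''\le K$, and $v\ge-K$ on at least half of the area of $\Omega'$. Then $\cF_K$ is bounded in $L^2(\Omega')$.
\end{lemma}

\begin{proof}
Let $q$ be the convolution of $(2\pi)^{-1}\log|z|$ with the measure $\Delta v''|_\Omega$. It is uniformly bounded above on $\Omega$ and uniformly bounded in $L^2(\Omega)$. The function $v+q$ is subharmonic and uniformly bounded above. By Chebyshev's inequality for $q$, it exceeds a fixed constant at some point of $\Omega'$. Subharmonic functions with these two bounds form a bounded set in $L^2(\Omega')$ \cite[Section 3.2]{Hor}.
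\end{proof}

Deroin and Dujardin \cite{DD} proved that a harmonic Lyapunov exponent rules out bifurcations in families of M\"obius groups, and Martin-Baillon \cite{MB} extended this to higher rank. We need a variant for our semigroups. Step 1 below follows their idea.

\begin{proposition}\label{Pharm}
If some $\varphi_u$ has a zero $z_0\in\Pi$, then $L$ is not harmonic in $\Pi$.
\end{proposition}

\begin{proof}
Suppose that $L$ is harmonic in $\Pi$. Choose discs $\Omega'\Subset\Omega\Subset\Pi$ centred at $z_0$ such that $\partial\Omega$ avoids the countable set of Lemma \ref{LE}. Choose a smooth function $\chi\ge0$ with compact support in $\Omega'$ and $\chi(z_0)=1$. For a holomorphic function $\psi\not\equiv0$ on $\Pi$, put
\begin{equation}\label{Z}
Z(\psi)=\sum_{\psi(z)=0}\chi(z)=\frac1{2\pi}\int\log|\psi|\,\Delta\chi .
\end{equation}
For a word $w$, write $\xi_w=\wh T_wr$, $\eta_w=r^*\wh T_w$ and $Z_w=Z(r^*\wh T_wr)$.

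\emph{Step 1.} We claim that, for random words $w$ of length $m$,
\begin{equation}\label{mass}
\sup_m\Ex\int_\Omega\Delta\log\|\xi_w\|<\infty,\qquad
\sup_m\Ex\int_\Omega\Delta\log\|\eta_w\|<\infty .
\end{equation}
The ratio $\dist(gx,gy)/\dist(x,y)$ is continuous in $g\in\GL(E)$, uniformly in $x,y$. So Proposition \ref{Pfacts}(i) persists, with a slightly larger $\rho$, near each point of $\partial\Omega$. By iteration and compactness, there are $C$ and $\rho_1<1$ such that
\[
\Ex\dist(\wh T_wx,\wh T_wy)\le C\rho_1^m
\]
on a neighbourhood $A\Subset\Pi$ of $\partial\Omega$. For a single cell, $\log(\|\wh T_{c,d}x\|/\|x\|)$ is uniformly Lipschitz in $x$ for the projective distance. Summing the increments over the cells of $w$, we get
\[
\bigl|\Ex\log\|\wh T_wx\|-\Ex\log\|\wh T_wy\|\bigr|\le C'
\]
on $A$, for all $m$ and all unit vectors $x,y$. Hence $a_m=\Ex\log\|\xi_w\|$ satisfies $|a_{m+k}-a_m-a_k|\le C'$. The average of $\log\|gx\|$ over the unit sphere differs from $\log\|g\|$ by a bounded amount, so $a_m/m\to L$. It follows that $|a_m-mL|\le C'$ on $A$.

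Take a smooth $\chi_1\ge0$ that equals $1$ on $\Omega$ and has compact support in $\Omega\cup A$. Since $L$ is harmonic,
\[
\Ex\int\chi_1\,\Delta\log\|\xi_w\|=\int(a_m-mL)\,\Delta\chi_1=O(1).
\]
The same argument for the transposed operators gives the bound for $\eta_w$.

\emph{Step 2.} Let $\ell(z)$ be a nonzero functional on $E$ that depends measurably on $z$. Proposition \ref{Pfacts}(ii) holds for almost every $z$, with constants depending on $z$. Fubini's theorem and dominated convergence give
\begin{equation}\label{area}
\lim_{k\to\infty}\ \sup_{m\ge k}\ \Ex\operatorname{area}\bigl\{z\in\Omega':|\ell\xi_w|\le e^{-k}\|\ell\|\,\|\xi_w\|\bigr\}=0 .
\end{equation}
The same holds for $\eta_w$ paired with a nonzero vector. By \eqref{mass}, \eqref{area} and Markov's inequality, there is $K$ with the following property. For all large $m$, with probability at least $\frac12$, we have $\int_\Omega\Delta\log\|\xi_w\|\le K$ and $\log|r^*\xi_w|-\log\|\xi_w\|\in\cF_K$. On this event, Lemma \ref{Lpot} and \eqref{Z} bound $Z_w$ by a constant. Therefore
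\begin{equation}\label{tight}
b:=\liminf_{m\to\infty}\Ex\,e^{-Z_w}>0 .
\end{equation}
Fix $\varepsilon>0$ with $\varepsilon<(1-e^{-1/2})b$.

\emph{Step 3.} We show that inserting $u$, padded with base cells, usually increases $Z_w$. For independent random words $w',w''$, put
\[
v''=\log\|\eta_{w'}\|+\log\|\xi_{w''}\|,\qquad v=\log|\eta_{w'}\wh Q_0\xi_{w''}|-v''.
\]
The projection $\wh Q_0$ has rank one, and its norm on $\Omega$ lies between $1$ and a constant. By \eqref{mass} and \eqref{area}, there is thus an integer $K$ such that the event
\begin{equation}\label{event}
v\in\cF_K,\qquad\int_\Omega\Delta v''\le K
\end{equation}
has probability at least $1-\varepsilon$ whenever both words have length at least $K$.

Let $k$ be the length of $u$, and put $\psi_0=\mu_0^k$ and $\psi_1=\varphi_u$. Then $Z(\psi_0)=0$ and $Z(\psi_1)\ge1$. Given $\kappa\in(0,1)$ and $N$, let $\cU_j$, $j=0,1$, be the set of words $u_j$ of length $l=2N+k$ such that
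\[
\|\mu_0^{-2N}\wh T_{u_j}-\psi_j\wh Q_0\|<\kappa\quad\text{on }\overline\Omega .
\]
By \eqref{pad}, we can choose $N=N(\kappa)$ so that $o^l\in\cU_0$ and $o^Nuo^N\in\cU_1$. Both sets are relatively open, so both have positive probability. For $u_j\in\cU_j$, put
\[
v_j=\log|\mu_0^{-2N}\eta_{w'}\wh T_{u_j}\xi_{w''}|-v'',\qquad\text{so that}\qquad
\bigl|e^{v_j}-|\psi_j|e^{v}\bigr|<\kappa .
\]

Assume \eqref{event}; the following estimates are then uniform in all the words. By Lemma \ref{Lpot}, $v+\log|\psi_j|$ is bounded in $L^2(\Omega')$. Hence $|\psi_j|e^v\ge\sqrt\kappa$ on $\Omega'$ outside a set whose area tends to $0$ with $\kappa$. It follows that $v_j-v-\log|\psi_j|\to0$ in measure on $\Omega'$ as $\kappa\to0$. Also, $v_j$ is uniformly bounded above on $\Omega$. Thus, for small $\kappa$, we have $v_j\in\cF_{K'}$ with $K'$ independent of $\kappa$. By Lemma \ref{Lpot} and the Cauchy--Schwarz inequality, the convergence holds in $L^1(\Omega')$. In view of \eqref{Z}, we can fix $\kappa$, and with it $N$, so that
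\[
\bigl|Z_{w'u_jw''}-Z(\psi_j)-Z(\eta_{w'}\wh Q_0\xi_{w''})\bigr|\le\tfrac14 .
\]
On the event \eqref{event} we therefore have
\begin{equation}\label{gain}
Z_{w'u_1w''}\ge Z_{w'u_0w''}+\tfrac12\qquad(u_0\in\cU_0,\ u_1\in\cU_1).
\end{equation}

\emph{Step 4.} Let $w$ be a random word of length $2K+ql$, and divide its middle part into $q$ blocks of length $l$. Choose one block uniformly at random. For $j=0,1$, let $w_j$ be obtained by replacing this block with an independent random word conditioned to lie in $\cU_j$. By \eqref{gain},
\[
\Ex\,e^{-Z_{w_1}}\le e^{-1/2}\,\Ex\,e^{-Z_{w_0}}+\varepsilon .
\]
The density of the law of $w_j$ with respect to that of $w$ is the number of blocks lying in $\cU_j$, divided by $q\,\Prob(\cU_j)$. By the law of large numbers, it tends to $1$ in $L^1$ as $q\to\infty$. So both expectations differ from $\Ex\,e^{-Z_w}$ by $o(1)$. With \eqref{tight} this gives $(1-e^{-1/2})b\le\varepsilon$, contrary to the choice of $\varepsilon$.
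\end{proof}

\section{Proofs of the main results}\label{S4}

We first recall the known self-adjoint case \cite{ZD,Zhan,Ch2}, with the usual energy argument.

\begin{lemma}\label{Lenergy}
Let $c_1,\dots,c_n$ be Hermitian and invertible. The polynomial \eqref{defF} is Hurwitz stable if and only if all $c_k\succ0$. In this case $R_F$ is a self-adjoint Herglotz--Nevanlinna function and, for even $n$, the zeros of $F_e$ are negative.
\end{lemma}

\begin{proof}
Let all $c_k\succ0$. For a vector $x\ne0$ put $x_k=P_k(z)x$. By \eqref{rec},
\[
\re z\sum_{k=1}^nx_k^*c_kx_k=\re(x_1^*x_0).
\]
If $x_0+x_1=0$ and $\re z\ge0$, then $x_0=x_1=0$, and \eqref{rec} gives $x=0$. So $F$ is stable. If $x_0=0$, then $\re z=0$. For even $n$ we have $P_0(0)=I_p$, so the zeros of $F_e$ are negative. The assertion on $R_F$ follows from \eqref{cf} by induction.

Conversely, the zeros of $F$ are the eigenvalues of the system $c_k\dot x_k=x_{k-1}-x_{k+1}$, $1\le k\le n$, with $x_0=-x_1$ and $x_{n+1}=0$. Along its solutions, the derivative of $\sum x_k^*c_kx_k$ is $-2\|x_1\|^2$. If $F$ is stable, this quantity decreases to $0$ from every initial state. It is therefore nonnegative, and all $c_k\succ0$.
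\end{proof}

If the parameters are block upper triangular, then so are $F$ and $R_F$. Their diagonal blocks are built in the same way from the diagonal blocks of the parameters, and $\det F$ factors accordingly. We use this below without further mention.

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{Lenergy}, (b) implies (a) and (c). For the polynomial with the two parameters $c,c$ we have $-zR_F(z)\to c^{-1}$ as $z\to\infty$. For a Herglotz--Nevanlinna function such a limit is nonnegative definite, so (c) implies (b).

Assume (a). Bring $\cC$ to block upper triangular form with irreducible sets of diagonal blocks. Each of these sets satisfies (a), so we may suppose that $\cC$ is irreducible. Stability of the polynomials $zI_p+c^{-1}$ of degree one gives $\sigma(c)\subseteq\Pi$ for $c\in\cC$. Proposition \ref{Padm} with $B=I_p$ shows that $(\cC,\cC)$ is admissible. Now (b) follows from Corollary \ref{Cone}.
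\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The matrices of $\cV$ with spectrum in $\Pi$ form a nonempty open subset $\cC$ of $\cV$, so they span $\cV$ over $\R$. If the test is correct, Theorem \ref{T1} applied to $\cC$ gives the required similarity. The converse follows from Lemma \ref{Lenergy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Condition (a) gives (b) with $B=0_p$, and (c) gives (b) trivially. Replacing $c$ and $d$ by $S_1^{-1}cS_2$ and $S_2^{-1}dS_1$ conjugates the transfer matrices by $\diag(S_1,S_2)$. It thus replaces $P_0$ and $P_1$ by $S_1^{-1}P_0S_1$ and $S_2^{-1}P_1S_1$. By Lemma \ref{Lenergy}, (d) therefore implies (a), and it implies (c) with $B=S_1S_2^{-1}$.

Assume (b). By Proposition \ref{Padm}, the pair $(\cC,\cD)$ is admissible. Take a maximal chain of pairs of subspaces $(U_1,U_2)$ with $cU_2\subseteq U_1$ and $dU_1\subseteq U_2$ for all cells. In each pair $\dim U_1=\dim U_2$, by invertibility. In bases adapted to the chain, all $c$ and $d$ are block upper triangular, and the diagonal blocks at each position form an irreducible pair of sets. The matrices $T_u(z)$ and $Q_0(z)$ preserve the subspaces $U_1\oplus U_2$. By the second expression in \eqref{phi}, $\varphi_u$ is the product of the corresponding functions of the diagonal pairs. Each diagonal pair is thus admissible, and Theorem \ref{Tsym} gives (d).
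\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In a block triangular form of $\cC$ with irreducible diagonal sets, one of these sets is not simultaneously similar to a set of positive definite matrices. It suffices to find the zeros in the corresponding factor of $\det F_n$, so we may assume that $\cC$ is irreducible. It has at least two elements, since otherwise it would consist of one positive number. Section \ref{S3} therefore applies.

By Corollary \ref{Cone}, $(\cC,\cC)$ is not admissible. By Proposition \ref{Pharm}, the subharmonic function $L$ is not harmonic in $\Pi$. Hence there are discs $\Omega'\Subset\Omega\Subset\Pi$ and a smooth function $0\le\chi\le1$ with compact support in $\Omega'$ such that
\[
2\delta_0:=\frac1{2\pi}\int L\,\Delta\chi>0 .
\]

Let $n=2m$ or $n=2m+1$, and let $w$ be the word formed by the last $2m$ parameters. Then $\det(P_0+P_1)=\ell\wh T_wr$, where $\ell$ is the $p$th compound of $[I_p\ \ I_p]$ or of $[I_p+zc_1\ \ I_p]$, respectively. In both cases $\ell$ is independent of $w$ and $\ell r'=1$. So, for $z\in\Omega$, the norm of $\ell$ on $E$ lies between $1$ and a constant. The subharmonic functions $v_n=m^{-1}\log|\det(P_0+P_1)|$ are uniformly bounded above on $\Omega$.

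Fix a small $\varepsilon>0$. By Lemma \ref{LE} and Proposition \ref{Pfacts}(ii),(iii), the probability $\pi_n(z)$ that $|v_n(z)-L(z)|>\varepsilon$ decays exponentially in $n$ for almost every $z$. Hence, for some $j$, the bounds $\pi_n(z)\le je^{-n/j}$ hold for all $n\ge2$ and all $z\in\Omega'$ outside a set of area at most $\varepsilon$. By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-n/j}$ we have $|v_n-L|\le\varepsilon$ on $\Omega'$ outside a set of area at most $2\varepsilon$.

On this event $v_n\in\cF_K$, with $K$ independent of $n$ and $\varepsilon$. Lemma \ref{Lpot} and the Cauchy--Schwarz inequality give $\|v_n-L\|_{L^1(\Omega')}=O(\sqrt\varepsilon)$. If $\varepsilon$ is small enough, the number of zeros of $F_n$ in $\Omega'$ is then at least
\[
\frac m{2\pi}\int v_n\,\Delta\chi\ge\delta_0m .
\]
Since $\Omega'$ is at a positive distance from the imaginary axis, the theorem follows.
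\end{proof}

The hypothesis on the eigenvalues cannot simply be dropped from Theorem \ref{T3}. If $p=1$ and all $c_k=-1$, then all zeros of $F_n$ lie in $\Pi$ and their sum is $1$. At most $1/\delta$ of them satisfy $\re z\ge\delta$.

The next two examples concern the substitutes for self-adjointness mentioned in Section \ref{S1}.

\begin{example}\label{Ex1}
For $0<\varepsilon<\frac12$, let $\cC$ consist of the totally positive matrices
\[
\begin{bmatrix}1&2\varepsilon\\\varepsilon&1\end{bmatrix},\qquad
\begin{bmatrix}1&\varepsilon\\2\varepsilon&1\end{bmatrix}.
\]
All their products and convex combinations have positive eigenvalues. Their difference has the eigenvalues $\pm\ii\varepsilon$, so condition (b) of Theorem \ref{T1} fails. By Theorem \ref{T3}, only an exponentially small fraction of the $2^n$ polynomials of degree $n$ is stable. On the other hand, for any given $n_0$ and small enough $\varepsilon$, all those of degree at most $n_0$ are stable, by continuity from $\varepsilon=0$.
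\end{example}

\begin{example}
In the spirit of \cite{Lax}, let $\cV$ be the real span of $I_3$ and
\[
a=\begin{bmatrix}1&0&0\\0&0&0\\0&0&-1\end{bmatrix},\qquad
b=\begin{bmatrix}0&1&\varepsilon\\1&0&1\\0&1&0\end{bmatrix}.
\]
For $\varepsilon=0$, all matrices $a\cos\theta+b\sin\theta$ have simple real eigenvalues. This persists for small $\varepsilon>0$, so each matrix of $\cV$ is then similar to a Hermitian one. The set $\cV$ is irreducible. If $H\succ0$ and $Ha$ is Hermitian, then $H$ is diagonal, and $Hb$ is not Hermitian. By Theorem \ref{T1}, there is a polynomial that is not Hurwitz stable although its parameters lie in $\cV$ and have positive eigenvalues.
\end{example}

Finally, one might expect Theorem \ref{T2} to hold for Jacobi continued fractions as well as for Stieltjes ones. It does not.

\begin{example}
Let $\mathbf T$ be a block tridiagonal matrix of any size, with off-diagonal blocks $I_2$ and with each diagonal block equal to one of
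\[
b_1=\begin{bmatrix}3&0\\0&-3\end{bmatrix},\qquad
b_2=\begin{bmatrix}4&1\\-1&-4\end{bmatrix}.
\]
Put $\mathbf J=\diag(1,-1,\dots,1,-1)$. The matrix $\mathbf J\mathbf T$ is Hermitian, its diagonal blocks have eigenvalues at least $3$, and its remaining part has norm at most $2$. Thus $\mathbf J\mathbf T\succ0$, and $\mathbf T$ has real spectrum. However, $b_2-\frac43b_1$ has the eigenvalues $\pm\ii$. So no similarity makes $b_1$ and $b_2$ block triangular with Hermitian diagonal blocks.
\end{example}

\begin{thebibliography}{99}

\bibitem{ACV} L. Alon, A. Cohen and C. Vinzant, \emph{Every real-rooted exponential polynomial is the restriction of a Lee--Yang polynomial}, arXiv:2303.03201.

\bibitem{AB} B. D. O. Anderson and R. R. Bitmead, \emph{Stability of matrix polynomials}, Internat. J. Control \textbf{26} (1977), 235--247.

\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups}, Springer, Cham, 2016.

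\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, Boston, 1985.

\bibitem{Ch1} A. E. Choque-Rivero, \emph{On matrix Hurwitz type polynomials and their interrelations to Stieltjes positive definite sequences and orthogonal matrix polynomials}, Linear Algebra Appl. \textbf{476} (2015), 56--84.

\bibitem{Ch2} A. E. Choque-Rivero, \emph{On the Hurwitz stability of Hurwitz-type matrix polynomials}, arXiv:2507.10987.

\bibitem{CH} J. E. Colgate and N. Hogan, \emph{Robust control of dynamically interacting systems}, Internat. J. Control \textbf{48} (1988), 65--88.

\bibitem{DD} B. Deroin and R. Dujardin, \emph{Random walks, Kleinian groups, and bifurcation currents}, Invent. Math. \textbf{190} (2012), 57--118.

\bibitem{Gan} F. R. Gantmacher, \emph{The Theory of Matrices}, Vol. 2, Chelsea, New York, 1959.

\bibitem{Hel} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, New York, 1978.

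\bibitem{Hor} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, Boston, 1994.

\bibitem{JK} V. Jurdjevic and I. Kupka, \emph{Control systems on semi-simple Lie groups and their homogeneous spaces}, Ann. Inst. Fourier \textbf{31} (1981), no. 4, 151--179.

\bibitem{KS} S. Z. Khong and A. van der Schaft, \emph{The converse of the passivity and small-gain theorems for input-output maps}, arXiv:1707.00148.

\bibitem{Lan} R. E. Langer, \emph{On the zeros of exponential sums and integrals}, Bull. Amer. Math. Soc. \textbf{37} (1931), 213--239.

\bibitem{Lax} P. D. Lax, \emph{Differential equations, difference equations and matrix theory}, Comm. Pure Appl. Math. \textbf{11} (1958), 175--194.

\bibitem{LT} L. Lerer and M. Tismenetsky, \emph{The Bezoutian and the eigenvalue-separation problem for matrix polynomials}, Integral Equations Operator Theory \textbf{5} (1982), 386--445.

\bibitem{MB} F. Martin-Baillon, \emph{Lyapunov exponents and stability properties of higher rank representations}, arXiv:2011.00902.

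\bibitem{Mos} G. D. Mostow, \emph{Self-adjoint groups}, Ann. of Math. (2) \textbf{62} (1955), 44--55.

\bibitem{NHZ} Z. Ni, Y. Hu and X. Zhan, \emph{A generalized Hurwitz stability criterion via rectangular block Hankel matrices for nonmonic matrix polynomials}, arXiv:2508.14376.

\bibitem{Wid} H. Widom, \emph{Asymptotic behavior of block Toeplitz matrices and determinants}, Adv. Math. \textbf{13} (1974), 284--322.

\bibitem{YS} V. A. Yakubovich and V. M. Starzhinskii, \emph{Linear Differential Equations with Periodic Coefficients}, Wiley, New York, 1975.

\bibitem{Zhan} X. Zhan, \emph{Herglotz-Nevanlinna matrix functions and Hurwitz stability of matrix polynomials}, arXiv:2006.16065.

\bibitem{ZD} X. Zhan and A. Dyachenko, \emph{On generalization of classical Hurwitz stability criteria for matrix polynomials}, J. Comput. Appl. Math. \textbf{383} (2021), 113113; arXiv:1909.13402.

\end{thebibliography}

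\end{document}
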